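# Resource pooling games with impatient customers: an exact patience threshold for stability

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider service providers that merge their Poisson customer streams into one first-come first-served queue with exponential service times and a common patience distribution. Each coalition chooses an integer number of servers. It pays a concave cost for them, plus a penalty per abandonment that is non-decreasing in the time waited. If customers never wait, the resulting cooperative game is known to have a nonempty core. In the Erlang delay model, where they never leave, the core can be empty. We find the exact boundary between these outcomes: the core is nonempty for all arrival rates and costs if and only if patience is smaller than service time in the hazard rate order. Proportional cost sharing is then population monotonic. For the Erlang-A model the condition says that the abandonment rate is at least the service rate, and it is necessary even for constant penalties. The same condition yields a stable allocation when coalitions schedule uninterrupted shifts against uncertain arrival rates, with each period evaluated in steady state. The main tool is a covariance inequality for an extension of the offered waiting time to negative values.

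**Keywords:** Games/group decisions: cooperative; queues: multichannel, balking and reneging; probability: stochastic comparisons.

## 1 Introduction

Call centers, clinics and repair shops can lower their costs by serving their customers from a common pool of servers. Such an arrangement is only stable if the bill can be divided so that no group of participants would do better with a pool of its own.

When capacity is divisible, economies of scale usually provide such a division. Servers, however, come in whole numbers. A large pool may fall awkwardly between two staffing levels, while a slightly smaller pool fits one of them well. Karsten, Slikker and van Houtum (2011) discovered that this never destroys stability in the Erlang loss model. In the Erlang delay model it sometimes does (Karsten et al., 2015). Most service systems lie between these two models, because their customers wait for a while and then leave. For which of them is pooling stable?

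We answer this question for the M/M/s+G queue with an arbitrary patience distribution. Let $T$ be a customer's patience and $\mu$ the service rate. We prove that a stable allocation exists for all arrival rates, all concave server costs and all non-decreasing abandonment penalties if and only if

$$e^{\mu x}\,\mathbb P(T>x)\ \text{ is non-increasing in } x\ge 0 .$$

For a patience distribution with a density, this says that a waiting customer is at every moment at least as likely to leave as a customer in service. Mean patience does not settle the matter. For example, every positive deterministic patience, however short, admits games with an empty core.

Earlier work on queueing games can be divided by its treatment of capacity. One stream takes capacity to be continuous. It includes the single-server games of González and Herrero (2004) and Anily and Haviv (2010), and the square-root staffing game of Guo et al. (2013). The effect studied here cannot arise in those models.

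The other stream deals with exact multi-server formulas. Karsten et al. (2011) prove that proportional sharing is population monotonic in the loss model. Karsten et al. (2014) show that the linear interpolation of the Erlang loss function is scalable. Özen et al. (2011) treat several queueing games, including loss games, and identify non-increasing cost per customer as the criterion for stability. Karsten and Basten (2014) prove stability for base-stock systems with backorders, whose costs correspond to our boundary case of exponential patience with rate $\mu$. Karsten et al. (2015) give sufficient conditions and counterexamples for the delay model, and Liu and Yu (2022) study delay systems with priorities. To our knowledge, no earlier paper determines how stability depends on patience.

Our contributions are as follows. First, we prove the characterization above, with no smoothness assumption on patience (Theorem 6.5). Its case $T=0$ recovers the stability and scalability theorems for the loss model. Second, we show that if the hazard rate of patience is at most $\mu$, and not identically $\mu$, then empty cores occur at every staffing level (Theorem 6.2). Third, we show that any instability is due to indivisibility: with linear server costs, a subsidy of one server's cost removes it (Theorem 5.2). Finally, we extend the positive result to shift scheduling, to dependent random arrival rates and, for exponential patience with preemptive priorities, to player-specific penalties (Section 7).

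Section 2 collects preliminaries and Section 3 defines the games. Section 4 proves the queueing inequalities. Sections 5 and 6 establish sufficiency and necessity, Section 7 treats scheduling, and Section 8 concludes.

## 2 Preliminaries

### 2.1 Preliminaries on cooperative game theory

A *game* $(N,c)$ consists of a finite player set $N$ and a cost $c(M)$ for each coalition $M\subseteq N$, with $c(\emptyset)=0$. It is *subadditive* if $c(M\cup M')\le c(M)+c(M')$ for disjoint $M$ and $M'$. Its *core* consists of the vectors $x\in\mathbb R^N$ with $\sum_{i\in M}x_i\le c(M)$ for all $M$ and with equality for $M=N$. Core elements are called *stable*. The game is *totally balanced* if its restriction to each nonempty coalition has a nonempty core.

A *population monotonic allocation scheme* (PMAS) divides each $c(M)$ among the members of $M$ in such a way that no player's share rises when the coalition grows. A game with a PMAS is totally balanced, and the shares for $N$ are stable (Sprumont, 1990).

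### 2.2 Preliminaries on the M/M/s+G queue and scalability

From now on the mean service time is the unit of time, so $\mu=1$. Customers arrive according to a Poisson process of rate $a>0$ and are served in order of arrival by $s$ exponential servers. Their patience times are independent copies of a random variable $T$ with values in $[0,\infty)$, independent of everything else.

Let $V$ be the steady-state *offered wait*, the time that an arrival with unlimited patience would wait. A customer abandons, after waiting for a time $T$, if $T<V$. We use the following result of Baccelli and Hébuterne (1981); see also Zeltyn and Mandelbaum (2005).

**Theorem 2.1.** *Let $s\in\mathbb N$ and $a>0$. There is a constant $Z$ such that the probability of exactly $j\le s-1$ busy servers is $(s-1)!\,a^{j-s}/(j!\,Z)$, and such that $V$ has density*

$$\frac1Z\exp\Big(a\int_0^v\mathbb P(T>x)\,dx-sv\Big)$$

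*on $(0,\infty)$. Moreover, $V=0$ exactly when a server is idle.*

**Definition 2.1.** A function $E$ on $[0,\infty)\times(0,\infty)$ is *upward scalable* if $t\mapsto E(ts,ta)$ is non-increasing on $(0,\infty)$ for every $(s,a)$. ♦

This term is taken from Karsten et al. (2011).

**Definition 2.2.** Patience satisfies the *hazard condition* if $e^x\mathbb P(T>x)$ is non-increasing on $[0,\infty)$. It satisfies the *reverse hazard condition* if $\mathbb P(T>0)=1$ and this function is non-decreasing and not constant. ♦

The loss model, $T=0$, satisfies the hazard condition. In the Erlang-A model, $T$ is exponential with rate $\theta$. The hazard condition then means $\theta\ge1$, and the reverse condition means $\theta<1$.

## 3 Model

### 3.1 Pooling situations

Fix a patience distribution. A *situation* is a tuple $(N,\lambda,H,p)$, where

- $N$ is the set of players;
- $\lambda_i>0$ is the rate of player $i$'s Poisson stream, the streams being independent;
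- $H:\mathbb N_0\to[0,\infty)$ is concave, non-decreasing and unbounded, and $H(s)$ is the cost rate of $s$ servers;
- $p:[0,\infty)\to[0,\infty)$ is non-decreasing, and $p(t)$ is the penalty for a customer who abandons after waiting for a time $t$. We assume that $\bar p=\mathbb E\,p(T)$ is positive and finite.

The situation is *linear* if $H(s)=hs$ for some $h>0$. Admissible penalties include constants and penalties that apply only after a grace period. In the Erlang-A model, a cost $w$ per unit of waiting time is also covered, since it amounts to adding $w/\theta$ to the penalty.

A customer with offered wait $x$ causes an expected penalty

$$C(x)=\mathbb E\big[p(T)\mathbf 1\{T<x\}\big].$$

We define $C$ by this formula on all of $\mathbb R$, so $C(x)=0$ for $x\le0$. The *abandonment function* $A(s,a)=\mathbb E\,C(V)$ is the expected penalty per arrival. Without servers everybody abandons, so $A(0,a)=\bar p$.

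### 3.2 Pooling games

A nonempty coalition $M$ has arrival rate $\lambda_M=\sum_{i\in M}\lambda_i$. The *pooling game* is given by

$$c(M)=\kappa(\lambda_M),\qquad \kappa(a)=\min_{s\in\mathbb N_0}\{H(s)+aA(s,a)\}. \tag{1}$$

The *proportional scheme* charges $\lambda_i c(M)/\lambda_M$ to player $i\in M$. For $T=0$, (1) is the game of Karsten et al. (2011), in which the service distribution matters only through its mean.

**Example 3.1.** Take exponential patience with $\theta=\frac12$, six players with $\lambda_i=\frac13$, $H(s)=5s$ and $p=8$. The abandonment rate is $a-s+I_s(a)$, where $I_s(a)$ is the mean number of idle servers. The birth–death equations give

$$I_1(a)=\frac{2a}{e^{2a}-1},\qquad I_2(a)=\frac{2+a}{1+3(e^{2a}-1-2a-2a^2)/(4a^2)} .$$

With zero, one or two servers, the grand coalition pays $16$, about $13.597$, or about $13.637$. With more servers it pays at least $15$. Hence $c(N)\approx13.597$, and under any allocation some five players pay at least $\frac56c(N)>11.33$. On their own, with one server, they would pay $5+8\big(\frac23+I_1(\frac53)\big)<11.32$. The core is empty. ♦

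## 4 Analysis of allocation stability and extensions of the abandonment function

### 4.1 Proof approach

Define the linear interpolation

$$L(n+\xi,a)=(1-\xi)A(n,a)+\xi A(n+1,a),\qquad n\in\mathbb N_0,\ \xi\in[0,1].$$

As Karsten et al. (2011) observed for the loss model, stability follows if $L$ is upward scalable. We will see that this is decided by the sign of

$$D(n,a)=a\,\partial_aA(n,a)+n\big(A(n+1,a)-A(n,a)\big), \tag{2}$$

which is the right derivative of $t\mapsto L(tn,ta)$ at $t=1$. For $T=0$, the inequality $D\le0$ is their Lemma 4.5, which they prove by induction on the number of servers. We instead write $D$ as a covariance.

### 4.2 An extension of the offered wait and its properties

Let

$$\phi(x)=\begin{cases}e^{-x},&x<0,\\ \mathbb P(T>x),&x\ge0,\end{cases}\qquad \Phi(x)=\int_0^x\phi(z)\,dz,\qquad R(x)=e^x\phi(x).$$

The function $\phi$ is non-increasing and right-continuous, and $R=1$ on $(-\infty,0)$. Thus the hazard condition says that $R$ is non-increasing on $\mathbb R$. The reverse condition says that $R$ is non-decreasing on $\mathbb R$ and not constant.

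For real $s>0$ and $a>0$, let $X=X_{s,a}$ have density

$$f(x)\propto\exp\big(a\Phi(x)-sx\big),\qquad x\in\mathbb R. \tag{3}$$

This density decays exponentially as $x\to\infty$ and doubly exponentially as $x\to-\infty$. That justifies the integrations by parts and the differentiations under the integral sign below. Almost everywhere $f'=(a\phi-s)f$, so

$$\mathbb E\,\phi(X)=s/a. \tag{4}$$

**Lemma 4.1.** *For $s\in\mathbb N$, we have $A(s,a)=\mathbb E\,C(X_{s,a})$. Furthermore, $\mathbb E\,C(X_{s,a})\to\bar p$ as $s\downarrow0$.*

*Proof.* The substitution $t=e^{-x}-1$ gives

$$\int_{-\infty}^0e^{a\Phi(x)-sx}dx=\int_0^\infty e^{-at}(1+t)^{s-1}dt=\sum_{j=0}^{s-1}\frac{(s-1)!\,a^{j-s}}{j!}.$$

By Theorem 2.1, $\max(X,0)$ is therefore distributed as $V$.

As $s\downarrow0$, the integral of $e^{a\Phi(x)-sx}$ over $\mathbb R$ is at least $1/s$, while its integral over any half-line $(-\infty,K]$ stays bounded. So $X\to\infty$ in probability. The second claim follows because $C$ increases to $\bar p$. □

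We use $A(s,a)=\mathbb E\,C(X_{s,a})$ to extend $A$ continuously to all real $s\ge0$. For $T=0$ and $p=1$ this is the classical extension of the Erlang loss function (Jagerman, 1974).

The next lemma is our main tool. Its proof is a sign-change argument in the tradition of Karlin and Novikoff (1963).

**Lemma 4.2.** *Let $F$ be locally absolutely continuous with $|F'(x)|\le K(1+|x|+e^{-x})$ for some $K$. Suppose that*

*(i) $\mathbb E\,F'(X)=0$;*

*(ii) for some $x_0\in\mathbb R$, $F$ is non-decreasing on $(-\infty,x_0]$ and non-increasing on $[x_0,\infty)$;*

*(iii) $F$ is strictly increasing near $-\infty$.*

*Then $\operatorname{Cov}(F(X),C(X))<0$.*

*Proof.* We may assume that $\mathbb E\,F(X)=0$. Integration by parts gives $\mathbb E\,F'(X)=-\mathbb E[F(X)(a\phi(X)-s)]$. Hence (i) alone implies

$$\operatorname{Cov}(F(X),\phi(X))=0. \tag{5}$$

Let $\nu$ be the measure that has density $e^{-y}$ on $(-\infty,0)$ and equals the law of $T$ on $[0,\infty)$. Then $\phi(x)=\nu((x,\infty))$ for all $x$. Put

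$$\Gamma(y)=\int_y^\infty Ff\,dx=-\int_{-\infty}^yFf\,dx .$$

Set $p=0$ on $(-\infty,0)$, which keeps $p$ non-decreasing. By (5) and Fubini's theorem,

$$\int\Gamma\,d\nu=0,\qquad \operatorname{Cov}(F(X),C(X))=\int p\,\Gamma\,d\nu. \tag{6}$$

We claim that $\Gamma$ changes sign exactly once. By (ii) and (iii), $\{F>0\}$ is a nonempty interval $(x_1,x_2)$. If $x_1=-\infty$, then $\Gamma\le0$ everywhere and $\Gamma<0$ near $-\infty$, contradicting (6). So $x_1$ is finite. By (iii), $F<0$ near $-\infty$, and thus $\Gamma>0$ on $(-\infty,x_1]$.

By (6), $\Gamma$ must also take a negative value, so $F$ is negative somewhere to the right of $x_1$. By (ii), $x_2$ is then finite and $F<0$ near $+\infty$. Thus $\Gamma<0$ on $[x_2,\infty)$. On $[x_1,x_2]$, $\Gamma$ is strictly decreasing. It therefore has a single zero $y_0$, and is positive before it and negative after it.

Now (6) gives

$$\operatorname{Cov}(F(X),C(X))=\int\big(p(y)-p(y_0)\big)\Gamma(y)\,\nu(dy),$$

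and the integrand is nowhere positive. If $p(y_0)>0$, it is negative on $(-\infty,0)$. If $p(y_0)=0$, it is negative on $\{p>0\}$. Both sets have positive $\nu$-measure. □

Two applications of this lemma require no assumption on patience. For earlier convexity results, see Jagers and van Doorn (1986) on the loss model and Armony et al. (2009) on Markovian queues with reneging.

**Lemma 4.3.** *For every patience distribution, $A$ is strictly decreasing and convex in $s\ge0$, and*

$$a\,\partial_aA+s\,\partial_sA<0\qquad(s>0). \tag{7}$$

*In particular, $A$ is upward scalable.*

*Proof.* Differentiation of (3) yields

$$\partial_aA=\operatorname{Cov}(\Phi(X),C(X)),\qquad \partial_sA=-\operatorname{Cov}(X,C(X)),\qquad \partial_s^2A=\operatorname{Cov}\big((X-\mathbb EX)^2,C(X)\big).$$

Since $C$ is non-decreasing and not constant, $\partial_sA<0$. Lemma 4.2 with $F(x)=-(x-\mathbb EX)^2$ gives $\partial_s^2A>0$. The concave function $F(x)=a\Phi(x)-sx$ also meets the assumptions of that lemma, by (4), and this gives (7). Continuity extends the statements to $s=0$. □

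The threshold appears in the third application.

**Theorem 4.4.** *Let $n\in\mathbb N$ and $a>0$. Under the hazard condition, $D(n,a)\le0$, with equality exactly when $T$ is exponential with rate $1$. Under the reverse hazard condition, $D(n,a)>0$.*

*Proof.* Let $X=X_{n,a}$. Adding a server multiplies the expression in (3) by $e^{-x}$, so

$$A(n+1,a)-A(n,a)=\frac{\operatorname{Cov}(e^{-X},C(X))}{\mathbb E\,e^{-X}} .$$

Consequently,

$$D(n,a)=a\operatorname{Cov}(F(X),C(X)),\qquad F(x)=\Phi(x)+re^{-x}, \tag{8}$$

where, by (4),

$$r=\frac{n}{a\,\mathbb E\,e^{-X}}=\frac{\mathbb E[e^{-X}R(X)]}{\mathbb E\,e^{-X}}=\mathbb E\,R(X_{n+1,a}). \tag{9}$$

Almost everywhere $F'(x)=e^{-x}(R(x)-r)$, and (9) shows that $\mathbb E\,F'(X)=0$.

If $T$ is exponential with rate $1$, then $R\equiv1$. So $F$ is constant and $D=0$. If $R$ is non-increasing and not constant, then $r<1$. So $F'$ is positive on $(-\infty,0)$ and changes sign once, and Lemma 4.2 gives $D<0$. If $R$ is non-decreasing and not constant, then $r>1$, and Lemma 4.2 applies to $-F$. □

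**Theorem 4.5.** *Under the hazard condition, $L$ is upward scalable.*

*Proof.* The case $s=0$ is trivial, so let $s>0$. Suppose that $ts=n+\xi$ with $0<\xi<1$, and put $b=ta$. Since $n+\xi=(1-\xi)n+\xi(n+1)$,

$$t\frac{d}{dt}L(ts,ta)=(1-\xi)D(n,b)+\xi\Big[b\,\partial_aA(n+1,b)+(n+1)\big(A(n+1,b)-A(n,b)\big)\Big].$$

The first term is at most zero, by Theorem 4.4 and because $D(0,b)=0$. Convexity gives $A(n+1,b)-A(n,b)\le\partial_sA(n+1,b)$, so the bracket is negative by (7). Continuity in $t$ completes the proof. □

## 5 Population monotonicity

The step from scalability to a PMAS follows the proof of Theorem 5.1 in Karsten et al. (2011).

**Theorem 5.1.** *Under the hazard condition, the proportional scheme is a PMAS of every pooling game.*

*Proof.* We must show that $\kappa(a)/a$ is non-increasing. Extend $H$ by linear interpolation. Let $t\ge1$ and let $s$ be optimal at rate $a$. Then

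$$\kappa(ta)\le H(ts)+ta\,L(ts,ta)\le tH(s)+ta\,A(s,a)=t\,\kappa(a).$$

The first inequality holds because its right side is a weighted average of the costs of two integer staffing levels. The second uses Theorem 4.5 and the concavity and nonnegativity of $H$. □

Without the hazard condition, pooling still saves money and any instability is limited. The rounding argument in part (ii) parallels the treatment of the delay model by Karsten et al. (2015).

**Theorem 5.2.** *Let the patience distribution be arbitrary.*

*(i) Every pooling game is subadditive.*

*(ii) In a linear situation there is a vector $x$, proportional to $\lambda$, with $\sum_{i\in M}x_i\le c(M)$ for all $M$ and $\sum_{i\in N}x_i\ge c(N)-h$.*

*Proof.* (i) Let $a=a_1+a_2$. By the convexity and scalability in Lemma 4.3,

$$aA(s_1+s_2,a)\le\sum_{j=1}^2a_jA(s_ja/a_j,a)\le\sum_{j=1}^2a_jA(s_j,a_j).$$

Also $H(s_1+s_2)\le H(s_1)+H(s_2)$.

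(ii) Let $\hat\kappa(a)$ be the minimum in (1) over real $s\ge0$. Scalability of $A$ makes $\hat\kappa(a)/a$ non-increasing. Rounding the number of servers up shows that $\hat\kappa\le\kappa\le\hat\kappa+h$. Take $x_i=\lambda_i\hat\kappa(\lambda_N)/\lambda_N$. □

## 6 Characterization of stability

We now prove that the hazard condition is necessary. The first lemma turns a positive value of $D$ into an empty core. It is a local version of the criterion of Özen et al. (2011).

**Lemma 6.1.** *Suppose that $D(n,a)>0$, and let $H(s)=hs$ with $h=a\big(A(n,a)-A(n+1,a)\big)$. For all sufficiently large $m$, the game with $m$ players of rate $a/m$ has an empty core.*

*Proof.* By Lemma 4.3, $h>0$ and $n$ servers are optimal at rate $a$. The function $k(b)=hn/b+A(n,b)$ satisfies $k(a)=\kappa(a)/a$ and $ak'(a)=D(n,a)>0$. So for large $m$ and $b=a(m-1)/m$,

$$\kappa(b)/b\le k(b)<\kappa(a)/a .$$

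Under any allocation, some $m-1$ players pay at least $\frac{m-1}{m}\kappa(a)$, which exceeds $\kappa(b)$. □

Under the reverse hazard condition, the costs need not be specially chosen.

**Theorem 6.2.** *Assume the reverse hazard condition. Fix a penalty function and a linear server cost such that hiring pays at some rate, that is, $\kappa(a_0)<a_0\bar p$ for some $a_0$. Then for every $n\in\mathbb N$ there is a game with identical players and an empty core in which $n$ servers are optimal for the grand coalition.*

*Proof.* The function $a\mapsto a\big(A(n,a)-A(n+1,a)\big)$ is continuous and tends to zero as $a\downarrow0$. By Theorem 4.4 and Lemma 6.1, it suffices to show that it takes the value $h$.

Suppose that it stays below $h$. By convexity, no rate then calls for more than $n$ servers, so $\kappa(a)/a\ge A(n,a)$. With $T$ independent of $X=X_{n,a}$, we have $\mathbb P(T\ge X)\le\mathbb E\,\phi(X)=n/a$. Hence $A(n,a)\to\bar p$ as $a\to\infty$. But subadditivity gives $\kappa(ja_0)/(ja_0)\le\kappa(a_0)/a_0<\bar p$ for all $j\in\mathbb N$, a contradiction. □

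In general, the hazard condition may fail only near one waiting time $y$. We detect such a failure with large systems whose offered wait concentrates there.

**Lemma 6.3.** *Let $y\ge0$ satisfy $\phi(y)>0$. Let $p(t)=\mathbf 1\{t>y\}$ and $a_n=n/\phi(y)$. Suppose that one of the following holds.*

*(a) $\phi$ is constant on $[y,y+\varepsilon]$ for some $\varepsilon>0$, and $\phi(x)>\phi(y)$ for all $x<y$.*

*(b) $\phi(x)\ne\phi(y)$ for all $x\ne y$. The function $R$ is continuous at $y$, with finite left and right derivatives $b_-\ge0$ and $b_+>0$. Moreover, $b_->0$ or $y=0$.*

*Then $D(n,a_n)>0$ for infinitely many $n$.*

*Proof.* The function $u(x)=\int_y^x(\phi(y)-\phi(z))\,dz$ is convex and nonnegative. The density of $X_n=X_{n,a_n}$ is

$$f_n=e^{-a_nu}/\delta_n,\qquad \delta_n=\int e^{-a_nu}\,dx .$$

Let $r_n$ be given by (9), and put $F_n(x)=\int_y^xe^{-z}(R(z)-r_n)\,dz$. Up to a constant, this is the function in (8).

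We have $C(x)=0$ for $x\le y$. For almost all $x>y$ we have $C(x)=\phi(y)-\phi(x)$, and so $a_nCf_n=-f_n'$. Integrating by parts in (8) gives

$$D(n,a_n)=\mathbb E\big[F_n'(X_n)\mathbf 1\{X_n>y\}\big]-\delta_n^{-1}\,\mathbb E\,F_n(X_n). \tag{10}$$

*Case (a).* The zero set of $u$ is an interval $[y,y']$ with $y<y'<\infty$. We use dominated convergence, based on $e^{-a_nu}\le e^{-a_1u}$. It shows that $\delta_n\to y'-y$, that $f_n$ tends to the uniform density on $[y,y']$, and that $r_n$ tends to some $r>0$.

On this interval $F_n$ tends to a function $F$ with $F'(x)=\phi(y)-re^{-x}$. Since $\mathbb E\,F_n'(X_n)=0$, we get $F(y')=F(y)=0$. As $F$ is strictly convex, it is negative in between. By (10),

$$D(n,a_n)\to-(y'-y)^{-2}\int_y^{y'}F\,dx>0 .$$

*Case (b), step 1: rescaling.* Now $u>0$ away from $y$, and $u(x)=O((x-y)^2)$ near $y$. Hence $\delta_n\to0$ and $\delta_n\ge c_0n^{-1/2}$ for some $c_0>0$.

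The variable $(X_n-y)/\delta_n$ has the log-concave density $g_n(z)=\exp(-a_nu(y+\delta_nz))$, with maximum $g_n(0)=1$. Writing $v=-\log g_n(z)$, log-concavity gives $1\ge|z|\int_0^1e^{-tv}dt\ge|z|/(1+v)$. Therefore

$$g_n(z)\le e^{1-|z|}. \tag{11}$$

Let $\eta_n=a_n\mathbb E\,u(X_n)=-\int g_n\log g_n\,dz$. Convexity of $a\mapsto\log\int e^{-au}dx$ gives $\log\delta_n-\log\delta_{n-1}\le-\eta_n/n$. If $\eta_n>\frac34$ for all large $n$, then $\delta_n=O(n^{-3/4})$, contradicting the lower bound on $\delta_n$. So $\eta_n\le\frac34$ along a subsequence.

Each $g_n$ is monotone on both half-lines. By Helly's theorem, a further subsequence converges pointwise to a function $g$. By (11) and Fatou's lemma, $g$ is a log-concave probability density with $g\le g(0)=1$ and

$$-\int g\log g\,dz\le\tfrac34. \tag{12}$$

All limits below are taken along this subsequence.

*Step 2: the limit of (10).* Let $Y$ have density $g$. Put $\rho(z)=b_+z$ for $z\ge0$ and $\rho(z)=b_-z$ for $z<0$. The assumptions on $R$ at $y$, together with $0\le R(x)\le\max(1,e^x)$, give a constant $K$ with

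$$|R(x)-R(y)|\le K|x-y|e^{|x-y|}\qquad(x\in\mathbb R).$$

This bound and (11) justify dominated convergence in what follows. By (9), $(r_n-R(y))/\delta_n\to\mathbb E\rho(Y)$. Hence

$$\frac{F_n'(y+\delta_nz)}{\delta_n}\to e^{-y}\big(\rho(z)-\mathbb E\rho(Y)\big),\qquad \frac{F_n(y+\delta_nz)}{\delta_n^2}\to e^{-y}\big(\tfrac12z\rho(z)-z\,\mathbb E\rho(Y)\big).$$

By (10), $e^yD(n,a_n)/\delta_n$ converges to

$$\Lambda=\mathbb E\big[(\rho(Y)-\mathbb E\rho(Y))\mathbf 1\{Y>0\}\big]-\tfrac12\mathbb E[Y\rho(Y)]+\mathbb EY\,\mathbb E\rho(Y).$$

Let $\alpha_\pm=\mathbb P(\pm Y>0)$. Let $m_\pm$ and $q_\pm$ be the first and second moments of $|Y|$ given $\pm Y>0$, taken to be zero if $\alpha_\pm=0$. Expanding, and using $\alpha_++\alpha_-=1$, gives $\Lambda=b_+\Lambda_++b_-\Lambda_-$, where

$$\Lambda_\pm=\alpha_\pm\big(m_\pm^2-\tfrac12q_\pm\big)+\alpha_+\alpha_-m_\pm(1-m_+-m_-). \tag{13}$$

*Step 3: positivity.* Suppose that $\alpha_+>0$. Log-concavity gives $g(0+)=1$. It also implies that the law of $Y$ given $Y>0$ has a non-decreasing hazard rate, which starts at $1/\alpha_+$, and hence a non-increasing mean residual life. The first property gives $m_+\le\alpha_+$, and the second gives $q_+\le2m_+^2$. Equality in either forces this law to be exponential, that is, $g(z)=e^{-z/\alpha_+}$ for $z>0$. The same statements hold on the negative side if $\alpha_->0$. So every term in (13) is nonnegative.

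Suppose that $\Lambda=0$. We show that $g$ is then exponential on each side that carries mass.

- If $\alpha_+>0$, then $\Lambda_+=0$ makes the positive side exponential. It also gives $\alpha_-=0$ or $m_-=\alpha_-$, as required.
- If $\alpha_+=0$, then $y\ne0$. Indeed, for $y=0$ we have $u(x)=e^{-x}-1+x\ge x^2/2$ for $x<0$, and $u(x)=O(x^2)$ as $x\downarrow0$, so $\mathbb P(X_n>0)$ is bounded away from zero. Hence $b_->0$, and $\Lambda_-=0$ makes the negative side exponential.

In both cases $-\int g\log g\,dz=\alpha_++\alpha_-=1$, contradicting (12). So $\Lambda>0$. □

Failures at either end of the patience distribution can be detected with a constant penalty.

**Lemma 6.4.** *Let $p=1$. Then $D(n,a)>0$ for some $n$ and $a$ in each of the following cases:*

*(i) $\mathbb P(T\le x)/x$ has a limit smaller than $1$ as $x\downarrow0$;*

*(ii) $\mathbb ET<\infty$ and $R(x)\to\infty$ as $x\to\infty$.*

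*Proof.* (i) Here $T>0$ almost surely, so the penalties $1$ and $\mathbf 1\{t>0\}$ give the same function $A$. At $y=0$, $R$ is continuous with $b_-=0$ and $b_+>0$. One of the two cases of Lemma 6.3 therefore applies.

(ii) Fix $n$. Almost everywhere, $C(x)=1-\phi(x)+\max(e^{-x}-1,0)$. By (5) and (8),

$$D(n,a)=a\,\mathbb E\big[(F(X)-\mathbb EF(X))\max(e^{-X}-1,0)\big].$$

We have $\mathbb EF(X)\le\mathbb ET+n/a$. If $r\ge1$, then $F(x)=1+(r-1)e^{-x}\ge r$ for $x<0$. It thus suffices to show that $r\to\infty$ as $a\to\infty$. Since $\phi$ is positive everywhere, (4) shows that $X_{n+1,a}\to\infty$ in probability. Now apply (9). □

We can now state the main result.

**Theorem 6.5.** *For any patience distribution on $[0,\infty)$, the following are equivalent.*

*(i) The hazard condition holds.*

*(ii) $L$ is upward scalable for every penalty function.*

*(iii) The proportional scheme is a PMAS in every situation.*

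*(iv) The core is nonempty in every linear situation with identical players.*

*If $T$ has a finite mean and a density with monotone hazard rate, these statements are also equivalent to (iv) restricted to constant penalties. In particular, Erlang-A pooling games with constant penalties always have a nonempty core if and only if the abandonment rate is at least the service rate.*

*Proof.* Theorem 4.5 shows that (i) implies (ii). The proof of Theorem 5.1 shows that (ii) implies (iii), and (iii) clearly implies (iv).

Suppose that (i) fails. By Lemma 6.1, it suffices to find a point $y$ to which Lemma 6.3 applies. If $\phi$ is constant and positive on some interval of positive length, take the left endpoint of the maximal interval of constancy containing it. This point satisfies (a).

Otherwise, $\phi$ is strictly decreasing wherever it is positive. Choose $0\le x<x'$ with $R(x)<R(x')$. Then $\log\phi$ is finite and non-increasing on $[x,x']$. So it is differentiable almost everywhere, and its increment is at most the integral of its derivative. Hence

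$$0<\log R(x')-\log R(x)\le\int_x^{x'}(\log R)'(z)\,dz .$$

Some $y\in(x,x')$ therefore has $0<R'(y)<\infty$, and this point satisfies (b).

For the last part, suppose that the hazard rate is monotone and (i) fails. If the hazard rate is non-decreasing, its limit at zero is below $1$, so Lemma 6.4(i) applies. If it is non-increasing, its limit at infinity is below $1$, so Lemma 6.4(ii) applies. □

Lemma 6.4(i) also covers lognormal patience and positive deterministic patience. These distributions therefore admit empty cores with a constant penalty, however small their mean.

## 7 Shifts, uncertain arrival rates and priorities

Providers often peak at different times and must hire before demand is known. Costs then no longer depend on one aggregate rate. We show that the hazard condition still guarantees stability.

A *scheduling situation* has finitely many ordered periods and a finite set of *shifts*. Each shift $J$ is a nonempty set of consecutive periods and has a wage $h_J>0$. Hiring $z_J$ servers for each shift $J$ provides $s_t(z)=\sum_{J\ni t}z_J$ servers in period $t$.

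There are also finitely many *demand states* $k$. Each has a period $t(k)$, a vector $\lambda^k\in[0,\infty)^N$ of arrival rates, and a penalty function with abandonment function $A_k$. The *scheduling game* is

$$c(M)=\min_{z\ge0\text{ integer}}\Big\{\sum_Jh_Jz_J+\sum_k\lambda^k_M\,A_k\big(s_{t(k)}(z),\lambda_M^k\big)\Big\}, \tag{14}$$

where a term with $\lambda_M^k=0$ is zero. We may assume that $\lambda_N^k>0$ for all $k$. As is common in workforce planning, (14) evaluates each period in steady state.

**Example 7.1.** Let the players' arrival rates be random, with any joint distribution of finite support, and let them be revealed after hiring. Take one demand state for each period and scenario, and multiply its penalty by the length of the period and the probability of the scenario. Then (14) is the minimal expected cost. ♦

**Example 7.2.** Let patience be exponential and let player $i$ have its own constant penalty $p_i>0$. Higher penalties receive preemptive priority, and preempted customers rejoin the queue, where they may abandon. Let $w_1>\dots>w_l$ be the distinct penalties, $w_{l+1}=0$ and $N_j=\{i:p_i\ge w_j\}$.

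The customers of $M\cap N_j$ are unaffected by the others, so their number evolves as in an Erlang-A queue. The penalty rate of $M$ is thus the sum over $j$ of $w_j-w_{j+1}$ times the Erlang-A abandonment rate at load $\lambda_{M\cap N_j}$. This again has the form (14). ♦

The proof below combines Theorem 4.5 with dual prices, in the manner of Owen (1975). A decomposition like that of Example 7.2 is used by Liu and Yu (2022) for queues without abandonment.

**Theorem 7.1.** *All scheduling games with a given patience distribution are totally balanced if and only if the hazard condition holds.*

*Proof.* Linear situations are scheduling situations, so necessity follows from Theorem 6.5. Subgames of scheduling games are scheduling games, so for sufficiency we need only construct a core element.

Let $\ell_k(s)=\lambda_N^kL_k(s,\lambda_N^k)$, where $L_k$ is the linear interpolation of $A_k$. By Lemma 4.3, $\ell_k$ is convex and decreasing. Consider minimizing $\sum_Jh_Jz_J+\sum_k\ell_k(s_{t(k)}(z))$ over real $z\ge0$. A minimizer $\hat z$ exists because wages are positive. The objective is affine on the polytope

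$$\{z\ge0:\ \lfloor s_t(\hat z)\rfloor\le s_t(z)\le\lceil s_t(\hat z)\rceil\ \text{ for all }t\}.$$

A zero–one matrix with consecutive ones in each column is totally unimodular (Veinott and Wagner, 1962), so this polytope has integer vertices. Hence there is an integer minimizer $z^*$, and the minimum is $c(N)$.

Write $s_k^*=s_{t(k)}(z^*)$. The optimality conditions of this convex program provide prices $\pi_k\ge0$ such that $-\pi_k$ is a subgradient of $\ell_k$ at $s_k^*$ and

$$\sum_{k:\,t(k)\in J}\pi_k\le h_J\quad\text{for all }J,\quad\text{with equality if }z_J^*>0. \tag{15}$$

Put $\gamma_k=\pi_ks_k^*+\ell_k(s_k^*)$. Then $\sum_k\gamma_k=c(N)$, and $\gamma_k\le\pi_ks+\ell_k(s)$ for all $s\ge0$. Define the allocation

$$x_i=\sum_k\gamma_k\,\lambda_i^k/\lambda_N^k .$$

Fix a coalition $M$ and let $\beta_k=\lambda_M^k/\lambda_N^k$. If $\beta_k>0$, Theorem 4.5 gives, for every $s\in\mathbb N_0$,

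$$\pi_ks+\lambda_M^kA_k(s,\lambda_M^k)\ge\beta_k\big[\pi_ks/\beta_k+\ell_k(s/\beta_k)\big]\ge\beta_k\gamma_k .$$

If $\beta_k=0$, the left side is trivially at least $\beta_k\gamma_k$. Insert the staffing levels of an optimal schedule for $M$ and sum over $k$. By (15), the left sides add up to at most $c(M)$. Hence $\sum_{i\in M}x_i\le c(M)$. □

This allocation values servers at shadow wages and then shares the cost of each demand state in proportion to the arrivals in that state.

## 8 Conclusion

For M/M/s+G pools with a common patience distribution, indivisible servers are compatible with stability in every situation exactly when patience is smaller than service time in the hazard rate order. The Erlang loss model is the extreme case on the stable side. Exponential patience with the same mean as service lies on the boundary, where the decisive inequality becomes an identity. Outside the stable class, pooling still lowers total costs, but a coalition may profit from leaving.

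The proofs use Poisson arrivals and, unless customers never wait, exponential service times. We have not determined whether a comparable threshold exists for other service distributions or for players with different patience distributions.
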